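# Bayes Optimal Classification Cancels the Overfitting of Unpruned Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Bayes optimal classifier for the uniform prior on all decision trees whose leaves cover at least $\gamma$ training examples. This prior has no size penalty, and its posterior is carried by fully grown trees that overfit. We prove that for every fixed $\gamma\ge2$ the average of these trees nevertheless satisfies an oracle inequality. For $m$ uniformly distributed binary attributes and arbitrary class probabilities, it competes with the best tree of every size, up to logarithmic factors and a term that is polynomially small in $m$. In high dimension it is therefore nearly minimax optimal, without pruning or tuning. Under label noise, a tree drawn from the same posterior keeps a constant excess risk, and the maximum a posteriori tree converges at best at a polylogarithmic rate. For $\gamma=1$ the inequality is false.

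## 1. Introduction

We ask whether Bayesian averaging can turn overfitted decision trees into an optimal classifier. Write $h_T(x)$ for the probability that a tree $T$ assigns to class 1. Given training data $D$, one can predict with the *maximum a posteriori* (MAP) tree,
$$\arg\max_T P(T\mid D),$$
or with the *Bayes optimal* average,
$$h(x)=\sum_T P(T\mid D)\,h_T(x).$$

Buntine (1990) held that averaging removes the errors of overfitted trees. Domingos (2000) objected that the posterior tends to collapse onto one such tree. To test these positions, Nijssen (2008) computed $h$ exactly under the constraint that each leaf covers at least $\gamma$ examples. The uniform prior did slightly better than the size prior of Chipman et al. (1998), provided that one averaged. On one discretization of the Balance data, with $\gamma=2$ and no depth limit, averaging reached accuracy 0.85 with the uniform prior and 0.80 with the size prior. The MAP tree of the uniform prior reached 0.79.

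Existing guarantees for trees do not explain this. Posterior contraction rates (Ročková & van der Pas, 2020) and rates for optimal trees (Xu et al., 2026) rely on penalizing or bounding the size. The closest results are those of Diaconis and Freedman (1993) and Coram and Lalley (2006), who allow heavy-tailed priors on the number of cells in a partition. They obtain consistency by showing that the posterior abandons partitions with order $n$ cells, where $n$ is the sample size. Here the posterior stays on such partitions.

In this paper we show that averaging alone does the work of pruning. Let $x$ be uniform on $\{0,1\}^m$, let $\eta(x)=P(y=1\mid x)$ be arbitrary, and fix $\gamma\ge2$. We prove that for some $b>0$,
$$\mathbb E\Big\|h-\frac{1+\gamma\eta}{\gamma+2}\Big\|^2\le C\log^4 n\,\Big[\min_S\Big(\|\eta-\eta_S\|^2+\frac{|S|\log m}{n}\Big)+m^{-b}\Big].\tag{1}$$
Here $S$ ranges over all trees, $|S|$ is the number of leaves, and $\eta_S$ averages $\eta$ within each leaf. The limit of $h$ is shrunk towards $1/2$, but lies on the same side of $1/2$ as $\eta$. Hence (1) bounds the excess classification risk. We also prove that neither the MAP tree nor a posterior draw has a comparable guarantee.

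The reason is a size prior that arises from counting. There are roughly $m^{n/\gamma}$ fully grown trees, and each prescribed test removes a factor $m$ from this number. When $\gamma\ge2$ the likelihood rewards agreement within leaves, so the posterior pays this price for informative tests. The other tests fit noise. They are spread over so many attributes that their effects are nearly orthogonal and vanish in the average.

This is a form of benign overfitting, which is known for linear regression (Bartlett et al., 2020), local interpolation (Belkin et al., 2018), and forests with label-independent splits (Arnould et al., 2023). Those estimators do not select attributes. Inequality (1) covers even a parity of a few unknown attributes, on which greedy tree induction fails (Tan et al., 2024). That a flat prior can favor simple functions by counting was shown for interpolating neural networks by Buzaglo et al. (2024). With label noise, the corresponding guarantee allows a constant excess risk (Harel et al., 2024). To our knowledge, (1) is the first nearly optimal rate for a Bayesian average of trees whose posterior draws are inconsistent.

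Section 2 introduces notation, and Section 3 defines the classifier. Section 4 proves (1). Section 5 compares the average with single trees.

## 2. Preliminaries

An *itemset* $I$ fixes the values of $|I|$ distinct attributes. We identify it with the subcube of points that satisfy it, which has mass $2^{-|I|}$ and indicator $1_I$. Each node of a decision tree is an itemset. A node $I$ that tests a new attribute $j$ has children $I\cup j$ and $I\cup\neg j$.

The data consist of $n$ independent examples $(x_i,y_i)$, with $x_i$ uniform on $\{0,1\}^m$ and $P(y_i=1\mid x_i)=\eta(x_i)$. We write $N(I)$ for the number of examples in $I$, and $N_y(I)$ for the number with class $y\in\{0,1\}$. Norms of functions are $L^2$ norms under the uniform distribution.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

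Besides the Chernoff and Hoeffding bounds we use two standard facts. The first follows from the method of types and the bound of relative entropy by $\chi^2$-divergence. For integers $0\le i\le R$,
$$P(\mathrm{Bin}(R,\pi)=i)\ge\frac1{R+1}\exp\Big(-\frac{(i-R\pi)^2}{R\pi(1-\pi)}\Big).\tag{2}$$
The second concerns a random vector $Y\in\mathbb R^r$:
$$\mathbb Ee^{w\cdot Y}\le e^{\mu|w|^2/8}\ \text{ for all }w\quad\Longrightarrow\quad \mathbb Ee^{|Y|^2/\mu}\le2^{r/2}.\tag{3}$$
To see this, take $w=\sqrt{2/\mu}\,g$ and integrate over a standard Gaussian $g$.

## 3. Problem Specification

We use the uniform-prior classifier of Nijssen (2008), with the default Dirichlet parameters $(1,1)$ and no depth limit. A tree is *feasible* if $N(J)\ge\gamma$ for all its leaves $J$. All feasible trees have the same prior probability. Integrating out the class probability of a leaf gives
$$\ell(J)=\int_0^1(1-\theta)^{N_0(J)}\theta^{N_1(J)}d\theta=\frac{N_0(J)!\,N_1(J)!}{(N(J)+1)!}.$$
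The *weight* $W(T)$ of a feasible tree is the product of $\ell(J)$ over its leaves. Other trees have weight zero. The posterior is $W(T)/Z$, where $Z=\sum_TW(T)$, and $\mathbb E_T$ denotes expectation under it. For $x$ in leaf $J$,
$$h_T(x)=\frac{1+N_1(J)}{2+N(J)},\qquad h=\mathbb E_T\,h_T .$$

Let $U(I)$ be the total weight of all subtrees rooted at $I$. It depends only on the examples in $I$, and satisfies Nijssen's recursion
$$U(I)=\ell(I)\,1[N(I)\ge\gamma]+\sum_jU_j(I),\qquad U_j(I)=U(I\cup j)\,U(I\cup\neg j).$$
Thus $Z=U(\emptyset)$. Given that $I$ is a node of a posterior tree, it tests $j$ with probability $U_j(I)/U(I)$.

Our aim is to compare $h$ with $\eta^*=(1+\gamma\eta)/(\gamma+2)$ in terms of
$$\Delta=\min_S\Big(\|\eta-\eta_S\|^2+\frac{|S|\log m}{n}\Big)+m^{-b}.$$
The constant $b=b(\gamma)>0$ is fixed after Lemma 3. The trees $S$ need not be feasible.

The *excess risk* of a classifier is its error minus that of the Bayes rule $1[\eta>1/2]$. It equals the integral of $|2\eta-1|$ over the set where the two disagree. Since $\eta^*-\frac12=\frac{\gamma}{\gamma+2}(\eta-\frac12)$, the classifier $1[h>1/2]$ has excess risk at most $4\|h-\eta^*\|$ when $\gamma\ge2$.

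## 4. Solution Strategy

We construct a reference measure under which the leaves of a tree are independent. We then show that $Z$, suitably normalized, is nearly as large as its first moment. This lets us transfer exponential bounds from the reference measure to the posterior, as in the planting method of Achlioptas and Coja-Oghlan (2008).

Throughout this section $\gamma\ge2$. The left side of (1) is at most 1. We may therefore assume that $n$ and $m$ exceed any given constant and that $\log^4n\le m^b$.

**Label weights.** For $w=(w_0,w_1)\ge0$ put
$$\Lambda_N(w)=\int_0^1\big(w_0(1-\theta)+w_1\theta\big)^Nd\theta=\frac1{N+1}\sum_{a=0}^Nw_0^{N-a}w_1^a .$$
Let $\gamma p(t)$ be the mean of the distribution on $\{0,\dots,\gamma\}$ proportional to $(1-t)^{\gamma-a}t^a$. The derivative $p'(t)$ is the variance divided by $\gamma t(1-t)$ on $(0,1)$, and it equals $1/\gamma$ at both endpoints. So $p$ is a smooth bijection of $[0,1]$ with a smooth inverse.

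For $q=p(t)$, let $\psi(q)=(\psi_0(q),\psi_1(q))$ be the multiple of $(1-t,t)$ with $\Lambda_\gamma(\psi(q))=1$. Then $1\le\max_y\psi_y(q)\le2$, and
$$\nu_q(a)=\psi_0(q)^{\gamma-a}\psi_1(q)^a/(\gamma+1)$$
is a distribution on $\{0,\dots,\gamma\}$ with mean $\gamma q$. Writing $q_1=q$ and $q_0=1-q$, define
$$\beta_y(q)=q_y/\psi_y(q),\qquad \varphi(q)=\sum_yq_y\log\beta_y(q).$$
Because $p'(0)$ and $p'(1)$ are positive, each $\beta_y$ extends to a smooth positive function on $[0,1]$. Hence $\varphi$, $\varphi'$ and $\varphi''$ are bounded.

For an itemset $I$ let
$$\psi_I=\mathbb E[\psi(\eta(x))\mid I],\qquad\lambda_I=\Lambda_\gamma(\psi_I),\qquad V_I=\mathrm{Var}(\eta(x)\mid I),$$
and define $q_I$ by $\psi_I=\lambda_I^{1/\gamma}\psi(q_I)$. The first lemma shows that a leaf loses weight when $\eta$ varies on it. This is the step for which $\gamma\ge2$ is essential.

**Lemma 1.** *We have $\lambda_I\le e^{-cV_I}$ and $\mathbb E[(\eta-q_I)^2\mid I]\le CV_I$.*

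*Proof.* All expectations are conditional on $I$. The map $w\mapsto p(w_1/(w_0+w_1))$ is Lipschitz on $\{w\in[0,2]^2:w_0+w_1\ge1\}$. It sends $\psi(\eta)$ to $\eta$ and $\psi_I$ to $q_I$. As $\psi$ is also Lipschitz,
$$V_I\le\mathbb E(\eta-q_I)^2\le C\,\mathbb E|\psi(\eta)-\psi_I|^2\le CV_I .$$
Put $Y_\theta=\psi_0(\eta)(1-\theta)+\psi_1(\eta)\theta$. Then $\mathbb EY_\theta^\gamma\ge(\mathbb EY_\theta^2)(\mathbb EY_\theta)^{\gamma-2}$, and $Y_\theta\ge1/4$ for $\theta\in[1/4,3/4]$. Therefore
$$1-\lambda_I=\int_0^1\big(\mathbb EY_\theta^\gamma-(\mathbb EY_\theta)^\gamma\big)d\theta\ge c\int_{1/4}^{3/4}\mathrm{Var}\,Y_\theta\,d\theta\ge c\,\mathbb E|\psi(\eta)-\psi_I|^2\ge cV_I.\qquad\square$$

**Reference trees.** A *shape* is a finite ordered binary tree, without tests, in which each internal node has two children. For $u>0$ let
$$G(u)=\sum_{\text{shapes}}\ \prod_{\text{leaves}}(u2^{-\text{depth}})^\gamma,\qquad\text{so that}\qquad G(u)=u^\gamma+G(u/2)^2 .$$
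There are at most $4^k$ shapes with $k$ leaves, and each contributes at most $(u/k)^{\gamma k}$. Hence $G(u)\le e^{Cu}$.

Let $P_u$ choose a shape with probability proportional to its term. This is a Boltzmann model in the sense of Duchon et al. (2004). The root is a leaf with probability $\varepsilon(u)=u^\gamma/G(u)$. Otherwise its subtrees are independent with law $P_{u/2}$. We write $k$ for the number of leaves and $\kappa(u)$ for its mean. The function $\kappa$ is continuous and tends to 1 as $u\to0$.

**Lemma 2.**

*(a) $\varepsilon(u)\le Ce^{-u/8}$.*

*(b) $c(1+u)\le\kappa(u)\le C(1+u)$, and $|2^{-d}\kappa(u)-\kappa(u2^{-d})|\le C$ for all integers $d\ge0$.*

*(c) $\log\mathbb Ee^{t(k-\kappa(u))}\le Ct^2\kappa(u)$ for $|t|\le1$.*

*(d) If $u\ge C$ and $r$ is an integer with $|r-\kappa(u)|\le cu$, then $P_u(k=r)\ge(c/u)\exp(-C(r-\kappa(u))^2/u)$.*

*Proof.* For $u\ge2$ choose $j$ with $u2^{-j}\in[2,4)$. Then $G(u)\ge G(u2^{-j})^{2^j}\ge2^{u/4}$, which gives (a). Since $\varepsilon$ is continuous and below 1, it follows that
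$$\prod_{i\ge1}\big(1-\varepsilon(2^iu_0)\big)\ge c\qquad\text{for }u_0\in[1,2].\tag{4}$$

The mean and variance of $k$ are bounded for $u\le2$, because $G(u)/u^\gamma$ is an entire series in $u^\gamma$ with nonnegative coefficients and constant term 1. Conditioning on the root gives
$$\kappa(u)=\varepsilon(u)+2(1-\varepsilon(u))\kappa(u/2),\qquad \mathrm{Var}_uk\le2\,\mathrm{Var}_{u/2}k+4\varepsilon(u)\kappa(u/2)^2 .$$
With (4), the first relation gives the bounds on $\kappa$. With (a), it gives $|\kappa(u)-2\kappa(u/2)|\le C$, and summing a geometric series completes (b). The second relation now gives $\mathrm{Var}_uk\le C(1+u)$. Tilting $P_u$ by $e^{tk}$ produces $P_{ue^{t/\gamma}}$, so this variance bound implies (c).

For (d) we extract a binomial part, as in Davis and McDonald (1995). Choose $j$ with $u2^{-j}\in[1,2)$. Let $R$ count the nodes at depth $j$ whose subtree has one or two leaves. By (4), $\mathbb ER\ge c2^j$. As $R\le2^j$, we have $R\ge cu$ with probability at least $c$.

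Condition on everything except which of these $R$ subtrees have two leaves. Then $k$ is a constant plus a $\mathrm{Bin}(R,\pi)$ variable, with $\pi\in[c,1-c]$. The conditional mean of $k$ has variance at most $Cu$. By Chebyshev's inequality, with probability at least $c$ we have both $R\ge cu$ and a conditional mean within $C\sqrt u$ of $\kappa(u)$. On this event apply (2). $\square$

A *skeleton* $\sigma$ is a shape in which each leaf has class counts $(\gamma-a,a)$ for some $a$. Summation gives class counts at all nodes. If an internal node $v$ has counts $(N_0,N_1)$ and its right child has counts $(r_0,r_1)$, put
$$\pi_v=\prod_y\binom{N_y}{r_y}2^{-N_y}.$$
This is the probability that a random attribute produces the required split. Define
$$z(\sigma)=m^{k-1}\prod_v\pi_v\prod_{\text{leaves}}\ell=m^{k-1}N_0!\,N_1!\prod_{\text{leaves}}\frac{2^{-\gamma\cdot\text{depth}}}{(\gamma+1)!},$$
where $(N_0,N_1)$ are now the root counts. The second form holds because the binomial coefficients telescope.

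Let $P_{u,q}$ draw a shape from $P_u$ and the numbers $a$ independently from $\nu_q$. With $\omega=(\gamma!/m)^{1/\gamma}$, substitution gives
$$z(\sigma)\prod_y\frac{(\omega u\psi_y(q))^{N_y}}{N_y!}=\frac{G(u)}m\,P_{u,q}(\sigma).\tag{5}$$
We call $\sigma$ *typical* if $\gamma k\le m^{1/32}$ and $\pi_v\ge m^{-1/8}$ for all $v$. Let $z^*(N_0,N_1)$ be the sum of $z(\sigma)$ over typical skeletons with the given root counts.

**Lemma 3.** *There is $c_0\in(0,1/32]$ such that $P_{u,q}(\sigma\text{ is not typical})\le C(1+u)m^{-c_0}$ for all $u$ and $q$.*

*Proof.* Markov's inequality handles the condition on $k$.

Fix a class. Its total count $A$ in a random skeleton is a sum of $k$ independent terms in $[0,\gamma]$, with some mean $\alpha$. For $|s|\le c$, the logarithmic moment generating function of one term is $s\alpha+O(s^2\alpha)$. Lemma 2(c) then gives $\log\mathbb Ee^{s(A-\bar A)}\le Cs^2\bar A$, where $\bar A=\mathbb EA$. Hence $|A-\bar A|\le C(\sqrt{\bar At}+t)$ with probability at least $1-2e^{-t}$.

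Let $A'$ be an independent copy, and suppose that both satisfy this bound. Then
$$(A-A')^2\le Ct\,(A+A').$$
Indeed, if $\bar A$ exceeds a large multiple of $t$ then $A+A'\ge\bar A$, and otherwise $A+A'\le Ct$.

Given that a node is internal, its two subtrees are independent and identically distributed. So, by (2), a node with total count $N$ has $\pi_v\ge(N+1)^{-2}e^{-Ct}$ except with probability $8e^{-t}$. For $N\le m^{1/32}$ and $t=c_0\log m$ with $c_0$ small, this bound exceeds $m^{-1/8}$. The expected number of internal nodes is at most $C(1+u)$. $\square$

We now fix
$$b=\tfrac18\min(c_0,1/\gamma),\qquad M=m^{2b}.$$
Then $m^{-c_0}\le M^{-4}$ and $\omega\le CM^{-4}$.

**Counting trees in the data.** Call a set of examples *generic* if, for all disjoint subsets $E_0,E_1$ and all $r_0,r_1$, at least
$$m\prod_y\binom{|E_y|}{r_y}2^{-|E_y|}-m^{3/4}$$
attributes have exactly $r_0$ ones on $E_0$ and $r_1$ ones on $E_1$. This property does not involve the labels, which is why $\eta$ may be arbitrary.

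**Lemma 4.** *Let $|I|\le\sqrt m$.*

*(a) A sample of $N\le m^{1/4}$ independent uniform points of $I$ is generic with probability at least $1-e^{-\sqrt m/4}$.*

*(b) Take a generic set in $I$ with class counts $(N_0,N_1)$, and forbid any $\sqrt m$ or fewer attributes as the test at $I$. The remaining subtrees rooted at $I$ have total weight at least $(1-m^{-1/16})\,z^*(N_0,N_1)$.*

*Proof.* The attributes outside $I$ are independent. By Hoeffding's inequality, each of the at most $3^N(N+1)^2$ conditions fails with probability at most $e^{-\sqrt m/2}$. This gives (a).

For (b), realize a typical skeleton from the root downwards. At node $v$ there are at least $m\pi_v-2m^{3/4}\ge(1-2m^{-1/8})m\pi_v$ allowed tests with the required counts. These tests split the examples, so they do not occur earlier on the path. There are at most $m^{1/32}$ internal nodes, and different skeletons give different trees. $\square$

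Choose $u_*$ with $\gamma\kappa(u_*)=n$, so that $cn\le u_*\le Cn$. Put
$$u_I=u_*2^{-|I|},\qquad B=\prod_{i=1}^n\beta_{y_i}(\eta(x_i)),\qquad \bar Z=\frac{n!\,G(u_*)}{(\omega u_*)^n},\qquad K=n\Delta\log n .$$
The next lemma makes the hidden size prior precise: following a given tree costs only $O(\log mn)$ in log-weight for each of its leaves.

**Lemma 5.** $\ \mathbb E\log(Z/B)\ge\log\bar Z-CK$.

*Proof.* Let $S$ attain the minimum in $\Delta$, and let $C_1$ be a large constant. Cut $S$ at the largest depth $d$ with $n2^{-d}\ge C_1\log n$. Then split leaves on arbitrary unused attributes until $n2^{-|J|}\le M$ for every leaf $J$. The resulting tree $S'$ does not depend on the data. Its leaves, which we call cells, satisfy $C_1\log n\le n2^{-|J|}\le M$. Moreover,
$$|S'|\le|S|+2n/M,\qquad\|\eta-\eta_{S'}\|^2\le\|\eta-\eta_S\|^2+C|S|(\log n)/n .\tag{6}$$
By the Chernoff bound and Lemma 4(a), with probability at least $1-1/n$ every cell is generic and satisfies
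$$|N(J)-n2^{-|J|}|\le4\sqrt{n2^{-|J|}\log n}.$$
Assume this event for now.

In a cell $J$, set aside fewer than $\gamma$ examples so that $N=\gamma r$ remain. Let their class counts be $(N_0,N_1)$, and put $q=N_1/N$.

A sum of $r$ independent $\nu_q$ variables has a log-concave mass function, since convolution preserves log-concavity of sequences (Hoggar, 1974). Its mean is the integer $N_1$. By Jensen's inequality, its log-probability at the mean is at least minus its entropy, and so at least $-\log(N+1)$. Hence, for every $u$,
$$P_{u,q}\big(\text{root counts are }(N_0,N_1)\big)\ge P_u(k=r)/(N+1).\tag{7}$$

First choose $u$ with $\kappa(u)=r$. Lemma 2(d) bounds (7) below by $cM^{-2}$, while Lemma 3 bounds the probability of an atypical skeleton by $CM^{-3}$. So typical skeletons carry at least half of the probability of these root counts. By (5), this fraction does not depend on $u$.

Next choose $u=u_J$. Lemma 2(b) gives $|r-\kappa(u_J)|\le C\sqrt{u_J\log n}$. For large $C_1$, Lemma 2(d) applies and gives $P_{u_J}(k=r)\ge n^{-C}$. Combining (5) and (7) with $N_0!N_1!\ge N!\prod_yq_y^{N_y}$, we obtain
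$$z^*(N_0,N_1)\ge(mn)^{-C}\,G(u_J)\,\frac{N!}{(\omega u_J)^N}\,e^{N\varphi(q)} .$$

Apply Lemma 4(b), and put back the examples that were set aside. Each of them multiplies the weight of a tree by at least $1/(2\gamma+2)$. Together they increase $N!(\omega u_J)^{-N}$ by a factor of at most $Cm$, and they change $N\varphi(q)$ by $O(1)$. With $\hat q_J=N_1(J)/N(J)$, it follows that
$$U(J)\ge(mn)^{-C}\,G(u_J)\,\frac{N(J)!}{(\omega u_J)^{N(J)}}\,e^{N(J)\varphi(\hat q_J)} .$$

Now $Z\ge\prod_JU(J)$. At each internal node of $S'$ we have $\varepsilon(u_I)\le1/2$, so $\prod_JG(u_J)\ge2^{-|S'|}G(u_*)$. Also $\prod_JN(J)!\,2^{|J|N(J)}\ge n!$, since a multinomial probability is at most 1. Therefore
$$\log Z\ge\log\bar Z+\sum_JN(J)\varphi(\hat q_J)-C|S'|\log(mn).$$
Outside the assumed event this holds with an additional term $-Cn\log m$, because $Z\ge\ell(\emptyset)\ge4^{-n}$ and $\log\bar Z\le Cn\log m$. That term contributes $O(\log m)$ in expectation.

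Finally, since $\varphi''$ is bounded, Taylor expansion about the cell means gives
$$\mathbb E\sum_JN(J)\varphi(\hat q_J)\ge n\,\mathbb E\varphi(\eta_{S'})-C|S'|,$$
$$\mathbb E\log B=n\,\mathbb E\varphi(\eta)\le n\,\mathbb E\varphi(\eta_{S'})+Cn\|\eta-\eta_{S'}\|^2.$$
The claim follows from (6), using $\log(mn)\le C\log m\log n$ and $(\log m)/M\le Cm^{-b}$. $\square$

**Change of measure.** We keep $n$ and $u_*$ fixed as parameters, but now consider data sets of every size. Put $\rho(x,y)=\omega u_*2^{-m}\psi_y(\eta(x))$. For a nonnegative symmetric function $F$ of a list of examples in $I$, define
$$\langle F\rangle_I=\sum_{N\ge0}\frac1{N!}\sum_{(x_i,y_i)_{i\le N}\,:\ x_i\in I}F\,\prod_{i=1}^N\rho(x_i,y_i).$$
This is an unnormalized Poisson expectation. It factorizes for products of functions of the examples in the parts of a partition of $I$.

For a leaf, $\langle\ell(J)1[N(J)=N]\rangle_J=(\omega u_J)^N\Lambda_N(\psi_J)/N!$. Since $\Lambda_N(\psi_J)\le2^N$, we get
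$$\big\langle\ell(J)1[N(J)=\gamma]\big\rangle_J=\lambda_J\frac{u_J^\gamma}m,\qquad\big\langle\ell(J)1[N(J)>\gamma]\big\rangle_J\le C\omega u_Je^{2\omega u_J}\frac{u_J^\gamma}m.\tag{8}$$
Within the first of these terms, $N_1(J)$ has distribution $\nu_{q_J}$.

The term $N=n$ of $\langle F\rangle_\emptyset$ equals $(\omega u_*)^n\,\mathbb E[F/B]/n!$. Now let $F$ be any real function of a tree and the data. Jensen's inequality gives
$$\mathbb E_TF\le\log\Big(\sum_TW(T)e^F/B\Big)-\log(Z/B).$$
Taking expectations, applying Jensen's inequality again, and using Lemma 5, we find
$$\mathbb E\,\mathbb E_TF\le CK+\log\frac{\big\langle\sum_{|T|\le n}W(T)e^{F}\big\rangle_\emptyset}{G(u_*)}.\tag{9}$$

**No test dominates.** Call attribute $j$ *heavy* at $I$ if $U_j(I)>m^{-1/2}U(I)$. At most $\sqrt m$ attributes are heavy at any $I$. We show that the trees without a heavy root test already account for almost all of the first moment.

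**Lemma 6.** *If $|I|\le\sqrt m$ and $u_I\le M$, then*
$$\Big\langle\sum_{j\text{ heavy at }I}U_j(I)\Big\rangle_I\le\frac CM\cdot\frac{G(u_I)}m .$$

*Proof.* Put $u'=\lambda_I^{1/\gamma}u_I\le u_I$. It suffices to prove
$$m\Big\langle U(I)-\sum_{j\text{ heavy}}U_j(I)\Big\rangle_I\ge G(u')-\frac CMG(u_I),\qquad m\langle U(I)\rangle_I\le G(u')+\frac CMG(u_I).$$

On generic data, Lemma 4(b) bounds the first integrand below by $(1-m^{-1/16})z^*$. As $z^*$ depends only on the class counts, (5) and Lemma 3 give
$$m\langle z^*\rangle_I=G(u')\,P_{u',q_I}(\text{typical})\ge G(u')(1-CM^{-3}).$$
To bound the part of this sum that comes from nongeneric data, note that $z^*=0$ unless $N\le m^{1/32}$, and that $\psi_y\le2$. Lemma 4(a), together with (5) at $\psi(1/2)=(1,1)$, bounds that part by $2^{m^{1/32}}e^{-\sqrt m/4}G(u_I)$. This proves the first inequality.

By (8), a leaf $J$ below $I$ contributes at most $(\lambda_J+\xi)u_J^\gamma/m$, where $\xi=CM^{-3}$. A shape with $k$ leaves admits at most $m^{k-1}$ assignments of tests. Hence
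$$m\langle U(I)\rangle_I\le G(u_I)\,\mathbb E\prod_J(\lambda_J+\xi).$$
Here the shape is drawn from $P_{u_I}$, and its tests are uniform among the assignments that repeat no attribute on a path and use none from $I$. Shapes with no such assignment contribute zero. Telescoping gives
$$\prod_J(\lambda_J+\xi)\le\lambda_I^k+e^{\xi k}\sum_J\big(|\lambda_J-\lambda_I|+\xi\big),$$
and $\mathbb E\lambda_I^k=G(u')/G(u_I)$.

Randomly swapping the children at every node preserves the law of the shape. After doing so, each leaf $J$ arises from $I$ by fixing some number $d<k$ of uniformly chosen attributes to uniform values. A given nonempty set of attributes lies among the chosen ones with probability at most $d/(m-|I|)$. Parseval's identity on the subcube $I$ therefore gives $\mathbb E|\psi_J-\psi_I|^2\le Ck/m$, conditionally on the shape before swapping.

As $\Lambda_\gamma$ is Lipschitz on $[0,2]^2$, the second term in the telescoped bound has expectation at most $C(\xi+m^{-1/2})\,\mathbb E[k^2e^{\xi k}]$. By Lemma 2, $\mathbb E[k^2e^{\xi k}]\le CM^2\,\mathbb Ee^{2k/M}\le CM^2$. So the expectation is at most $C/M$, which proves the second inequality. $\square$

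We can now describe posterior trees. Call a leaf *standard* if $N(J)=\gamma$ and $u_J\le16\log n$. A standard leaf has mass at most
$$\mu=16(\log n)/u_*\le C(\log n)/n .$$
Let $H_d$ be the number of nodes $I$ at depth $d$ that have $u_I\le M$ and test an attribute that is heavy at $I$.

**Lemma 7.** *We have $\mathbb E\,\mathbb E_TF\le CK$ for each of the following functions.*

*(a) $F=\sum_{J\text{ standard}}V_J+\sum_{J\text{ not standard}}u_J$, where $J$ ranges over the leaves.*

*(b) $F=H_d$, for any $d\le\sqrt m$.*

*(c) Any function $F$ of the tree, its set of standard leaves and their counts $N_1(J)$ that satisfies $\mathbb Ee^F\le e$ when the first two arguments are fixed and the counts are independent with laws $\nu_{q_J}$.*

*Proof.* Let $\zeta=C_2(1/M+1/n)$ with $C_2$ large.

For (a), modify the weight of a tree as follows. Multiply each standard leaf by $e^{cV_J}$, with $c$ from Lemma 1, and each other leaf by $e^{u_J/16}$. Divide by $1+\zeta$ for every node. Let $Y(I)$ be the total modified weight of the subtrees rooted at $I$. We show $\langle Y(I)\rangle_I\le G(u_I)/m$ by downward induction on $|I|\le m$.

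By (8) and Lemma 1, a standard leaf at $I$ contributes at most $u_I^\gamma/m$ before the division. By (8) and Lemma 2(a), other leaves at $I$ contribute at most
$$Ce^{-u_I/16}\Big(1[u_I>16\log n]+\omega u_Ie^{2\omega u_I}\Big)\frac{G(u_I)}m\le\frac\zeta2\cdot\frac{G(u_I)}m .$$
By factorization and induction, the tests at $I$ contribute at most $m\,(G(u_I/2)/m)^2$. The total is at most $(1+\zeta/2)G(u_I)/m$, which completes the induction.

A tree with at most $n$ leaves has fewer than $2n$ nodes. Undoing the divisions therefore costs at most a factor $e^{2n\zeta}$. Since $n\zeta\le CK$, inequality (9) proves (a).

For (b), keep the divisions but drop the leaf multipliers. Instead multiply by $e$ for each node counted by $H_d$. Below depth $d$ we have $Y\le U$. At depth $d$, Lemma 6 thus bounds the additional contribution by $(\zeta/2)G(u_I)/m$. The same induction applies.

For (c), fix the tree and its set of standard leaves. By factorization and the remark after (8), the counts in these leaves are independent with laws $\nu_{q_J}$ under the measure $\langle W(T)\,\cdot\,\rangle_\emptyset$, once it is restricted to this set and normalized. Hence
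$$\Big\langle\sum_{|T|\le n}We^F\Big\rangle_\emptyset\le e\,\Big\langle\sum_{|T|\le n}W\Big\rangle_\emptyset\le e^{1+2n\zeta}G(u_*),$$
and (9) applies. $\square$

**Averaging.** It remains to show that the noise fitted by the individual trees cancels.

**Theorem 1.** *For every $\gamma\ge2$ there are $b,C>0$ such that, for all $n\ge\gamma$, all $m\ge2$ and all $\eta:\{0,1\}^m\to[0,1]$,*
$$\mathbb E\|h-\eta^*\|^2\le C\Delta\log^4n .$$
*The expected excess risk of the Bayes optimal classifier is at most $C\sqrt\Delta\,\log^2n$.*

*Proof.* Write $h_T-\eta^*=e_T+r_T$, where
$$r_T=\sum_{J\text{ standard}}\frac{N_1(J)-\gamma q_J}{\gamma+2}\,1_J .$$
On a standard leaf $|e_T|\le|q_J-\eta|$, and elsewhere $|e_T|\le1$. A leaf has mass $u_J/u_*$. Lemmas 1 and 7(a) give
$$\mathbb E\,\mathbb E_T\|e_T\|^2\le C\mu K.\tag{10}$$

Expand $r_T$ in the Haar basis of $T$ (compare Donoho, 1997). This orthogonal basis consists of the constant function and the functions $1_I\chi_j$, where $I$ is an internal node, $j$ is its test and $\chi_j=2x_j-1$. All coefficients are at most 1 in absolute value. Let $L=\lceil2\log_2n\rceil$. We split the expansion into three parts.

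*Deep nodes.* The nodes with $|I|\ge L$ contribute squared norm at most $n2^{-L}\le1/n$.

*Exceptional nodes.* Let $\mathcal H$ consist of the constant function and the nodes with $|I|<L$ that have $u_I>M$ or a heavy test. A tree has at most $2u_*/M$ nodes with $u_I>M$. By Lemma 7(b),
$$\mathbb E\,\mathbb E_T|\mathcal H|\le1+2u_*/M+CKL\le CK\log n .$$
For a subset $\mathcal A$ of the basis, let $\Pi_{\mathcal A}$ be the projection onto its span. Put
$$F=\max_{\mathcal A}\Big(\|\Pi_{\mathcal A}r_T\|^2/\mu-|\mathcal A|\log(2n)\Big).$$
Suppose that the counts in the standard leaves are independent with laws $\nu_{q_J}$. The values of $r_T$ on these leaves are then independent and centered, and each lies in an interval of length at most 1. For any function $g$ we have $\sum_{J\text{ standard}}(\mathbb E_x[1_Jg])^2\le\mu\|g\|^2$. Hoeffding's lemma and (3) give $\mathbb E\exp(\|\Pi_{\mathcal A}r_T\|^2/\mu)\le2^{|\mathcal A|/2}$. Summing over $\mathcal A$ yields $\mathbb Ee^F\le(1+1/n)^n\le e$.

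Lemma 7(c) therefore applies to $F$. Since $F$ is a maximum over all subsets, it also controls the data-dependent set $\mathcal H$:
$$\mathbb E\,\mathbb E_T\|\Pi_{\mathcal H}r_T\|^2\le\mu\,\mathbb E\,\mathbb E_T\big[F+|\mathcal H|\log(2n)\big]\le C\mu K\log^2n.\tag{11}$$

*Remaining nodes.* These carry the overfitting, and here we average over $T$ before taking the norm. Fix the data, and let $w(I)$ be the posterior probability that $I$ is a node. The posterior mean of this part has the form
$$\sum_{|I|<L}w(I)\,1_I\,g_I,\qquad g_I=\sum_{j\text{ not heavy at }I}\alpha_{Ij}\chi_j,\qquad|\alpha_{Ij}|\le\frac{U_j(I)}{U(I)} .$$
The functions $\chi_j$ for attributes outside $I$ are orthonormal on $I$. Hence $\mathbb E_x[g_I^2\mid I]=\sum_j\alpha_{Ij}^2\le m^{-1/2}$. Also $\sum_{|I|<L}w(I)1_I(x)\le L$ for every $x$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{|I|<L}w(I)1_Ig_I\Big\|^2\le L\sum_{|I|<L}w(I)\,2^{-|I|}\,m^{-1/2}\le L^2m^{-1/2}.$$

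For the other terms, the squared norm of the posterior mean is at most the posterior mean of the squared norm. Together with (10) and (11), this gives
$$\mathbb E\|h-\eta^*\|^2\le C\big(\mu K\log^2n+1/n+L^2m^{-1/2}\big)\le C\Delta\log^4n .$$
The bound on the excess risk follows from Section 3. $\square$

Suppose that $\eta$ is given by an unknown tree with $s$ leaves, and that $m$ is polynomial in $n$ with $m\ge n^{1/b}$. Up to logarithmic factors, the excess risk is then at most $\sqrt{s/n}$. This order is unavoidable in the worst case even when the tree is known and only the leaf probabilities are not (Devroye et al., 1996, Chapter 14). Consistency needs far fewer attributes: it suffices that $m\ge(\log n)^{5/b}$ and $s\log m=o(n/\log^4n)$.

## 5. Comparisons

We address three questions that the experiments of Nijssen (2008) raise.

(Q1) Do the trees in the posterior overfit, and does one of them dominate?

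(Q2) Can the MAP tree replace the average?

(Q3) Is the leaf constraint needed?

**Posterior trees.** To answer (Q1) we determine the law of the leaf that a test point reaches. Let $g:\{0,1\}^m\times\{0,\dots,\gamma\}\to[0,1]$ be fixed. Put $g_T(x)=g(x,N_1(J))$ if the leaf $J$ of $x$ covers exactly $\gamma$ examples, and $g_T(x)=0$ otherwise.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathbb E\,\mathbb E_T\Big|\,\mathbb E_xg_T(x)-\mathbb E_x\sum_a\nu_{\eta(x)}(a)\,g(x,a)\Big|\le C\sqrt\Delta\,\log^2n .$$

*Proof.* We may assume $\Delta\log^4n\le1$, and that $n$ and $m$ are large. By Lemma 7(a), the leaves that are not standard have expected total mass at most $CK/n$. On standard leaves, replace $\nu_{\eta(x)}$ by $\nu_{q_J}$. Since $\nu_q$ is Lipschitz in $q$, Lemmas 1 and 7(a) bound the expected change by $C\sqrt{\mu K}$.

What remains is a sum $Y$ over standard leaves. Under the product law in Lemma 7(c), its terms are independent and centered, with ranges $2^{-|J|}$ whose squares sum to at most $\mu$. By Hoeffding's lemma and (3), that lemma applies to $F=Y^2/\mu$. Thus $\mathbb E\,\mathbb E_TY^2\le C\mu K\le C\Delta\log^2n$. $\square$

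Suppose that $\Delta\log^4n\to0$. Taking $g=1$ shows that almost all test points reach a leaf with exactly $\gamma$ examples. For $0<q<1$, the law $\nu_q$ gives positive probability to a unanimous leaf of either class. A posterior tree therefore keeps a constant excess risk whenever $\eta$ is bounded away from $0$, $1/2$ and $1$.

For $\gamma=2$, with ties broken by a coin, a leaf predicts class 1 with probability $N_1(J)/2$. The error of a posterior tree is then $\mathbb E[2\eta(1-\eta)]+o(1)$, the nearest neighbor limit of Cover and Hart (1967). With 20% label noise, a posterior tree thus has error tending to 32%, while the average of these trees has error tending to the optimal 20%.

No tree dominates. Since $W(T)\le1$, every posterior probability is at most $1/Z$, and in this regime Lemma 5 gives $\mathbb E\log Z\ge(n/\gamma)\log m-Cn$.

**The MAP tree.** The answer to (Q2) is negative.

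**Theorem 3.** *Fix $\gamma\ge2$ and $\tau>0$. Suppose that $\tau\le\min(\eta,1-\eta)\le\frac12-\tau$ everywhere and that $\log^4n\le m\le2^n$. With probability tending to 1 as $n\to\infty$, every MAP tree has excess risk at least $(\log m)^{-C'}$, where $C'$ depends only on $\gamma$ and $\tau$.*

*Proof.* Let $r=2\lfloor\frac14\log_2m\rfloor$. With probability at least $1-(2n)^re^{-\sqrt m}$, which tends to 1, every binary pattern on every $r$ examples is realized by some attribute.

A node with more than $r$ examples can then be split into two nodes with at least $r/2$ examples each. Repeating this gives at most $2n/r$ cells, with sizes between $r/2$ and $r$. If both classes have at least $\gamma$ examples in a cell, split it into two pure leaves. Otherwise keep it as a leaf. Either way the cell has weight at least $(r+1)^{-\gamma}$. So a MAP tree has weight at least $(r+1)^{-2\gamma n/r}$.

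On the other hand, $\ell(J)\le2^{-1-\min_yN_y(J)}$ for every nonempty leaf. Hence both the number of leaves and the number of training errors of a MAP tree are at most $k_0=Cn(\log r)/r=o(n)$.

With probability tending to 1, at least $\tau n/2$ training labels disagree with the Bayes rule. A MAP tree fits all but $o(n)$ of them. So at least $\tau n/4$ training points lie in the set where it disagrees with the Bayes rule.

There are at most $(8m)^{k_0}\le r^{Cn}$ trees with at most $k_0$ leaves and a class label in each leaf. For a fixed such tree whose disagreement set has mass at most $\epsilon$, this set contains $\tau n/4$ training points with probability at most $2^n\epsilon^{\tau n/4}$. Take $\epsilon=r^{-C''}$ with $C''$ large. A union bound then excludes all these trees, so every MAP tree has excess risk at least $2\tau\epsilon$. $\square$

For a fixed noisy target tree and $m=\lceil n^{1/b}\rceil$, the average has excess risk at most $n^{-1/2}$ times a power of $\log n$. The MAP tree of the same posterior has excess risk at least a negative power of $\log n$.

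**The leaf constraint.** Finally, the answer to (Q3) is positive: with singleton leaves the average no longer finds the relevant attributes.

**Theorem 4.** *Let $\gamma=1$, and let $\eta$ depend on only $d$ attributes. There is a data-dependent function $h'(x)$ that does not depend on these $d$ coordinates of $x$, such that $\mathbb E\|h-h'\|^2\le Cn(n+d)/m$.*

*Proof.* Except with probability $n^2e^{-m/8}$, every two examples differ in at least $m/4$ attributes. Every node $I$ with $N(I)\ge2$ then has at least $m/4$ feasible tests. For each of them,
$$U_j(I)\ge\ell(I\cup j)\,\ell(I\cup\neg j)\ge\ell(I)/(n+1),$$
because the product of the two binomial coefficients of the children is at most that of the parent. Such a node is therefore a leaf with conditional probability at most $4(n+1)/m$. A tree has at most $n$ such nodes. So, with posterior probability $1-O(n^2/m)$, all leaves are singletons.

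All trees with singleton leaves have weight $2^{-n}$. The posterior conditioned on them is uniform, depends only on $x_1,\dots,x_n$, and treats the attributes symmetrically. These trees have fewer than $n$ tests, so on average over the data they test a relevant attribute with probability at most $dn/m$. Let $h'$ be the part of the posterior average that comes from trees testing no relevant attribute. Then $|h-h'|$ is at most the posterior probability of the other trees. $\square$

For fixed nonconstant $\eta$ and $m/n^2\to\infty$, the distance $\|h-\eta^*\|$ therefore stays bounded away from zero. So (1) fails for $\gamma=1$, even when the target is a single split.

## 6. Conclusions

In the setting studied here, the disagreement between Buntine and Domingos has a definite answer. Under the uniform prior the individual trees overfit, no tree dominates, and their exact average is a nearly optimal classifier. Counting supplies the preference for small trees that the prior lacks, and two examples per leaf are necessary and sufficient for the oracle inequality. Averaging corrects the predicted class, while the estimated probability stays shrunk towards $1/2$ by the factor $\gamma/(\gamma+2)$.

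Our results assume two classes, uniform leaf priors, and uniformly distributed attributes. The exponent $b$ and the logarithmic factors have not been optimized, and we make no claim of efficient computation. With dependent attributes, a test also changes the number of trees that can be grown below it. It remains open when this effect outweighs the evidence from the labels.
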